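# Weight Decay Separates Memorization from Generalization in Diffusion Models Only Below a Critical Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay is a common defense against memorization in diffusion models, on the grounds that the empirical score function needs far larger weights than the ground-truth one. We determine when this is true. Take $n$ samples from a Gaussian mixture in dimension $d$, with $n\gg d$ polynomial in $d$, and ReLU networks of depth $L$ and arbitrary width. We prove matching upper and lower bounds on the squared weight norm: the ground truth costs $\Theta(d)$, while storing the entire training set costs $(nd)^{1/L+o(1)}$.

Training therefore has a sharp threshold at $n=d^{L-1}$. Above it, a range of penalties makes every global minimizer match the ground-truth score on the noised training distribution. Below it, no penalty does, and for networks that predict the clean sample the separation is reversed. At logarithmic depth, memorization costs $\mathrm{polylog}(d)$ while the ground truth still costs $\Omega(d)$. The trained sampler then copies its training data with probability tending to one, even under inverse-polylogarithmic weight decay.

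## 1 Introduction

A diffusion model is trained by denoising score matching. On a finite dataset this objective is minimized by the empirical score function, whose sampler returns the training points. A model that generalizes must be kept away from that minimizer.

Ye et al. (2025) describe two separations between the empirical and ground-truth scores. The first is a gap in training loss that persists for polynomially many samples. The second concerns representation: their ReLU approximation of the empirical score grows linearly with the sample size, whereas that of the ground truth does not depend on it. They also show that the empirical score has a large Lipschitz constant, and on this basis they recommend weight decay.

Weight decay, however, penalizes the sum of squared weights. This quantity can behave very differently from both the parameter count and the Lipschitz constant, so we ask:

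> *Does the separation between the two scores survive in the norm that weight decay actually penalizes?*

The answer depends on how depth compares with sample size. We make two contributions.

- **Norm separation theory.** We find the weight cost of both scores, with the exact exponent, at every fixed depth (Theorem 4.1). The empirical score is polynomially more expensive than the ground truth precisely when $n$ is polynomially larger than $d^{L-1}$.
- **Training separation theory.** The same threshold decides whether any amount of weight decay recovers the ground truth (Theorem 5.1). We then derive consequences for fresh data (Theorem 5.2) and for the memorization ratio of generated samples (Theorem 5.3).

**Notations.** Limits are taken as $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one over the dataset. Constants $c,C>0$ may depend on the fixed parameters of Section 3 and, unless stated otherwise, on $L$. We write $d^{-\omega(1)}$ for a quantity smaller than every inverse polynomial. For vectors, $\|\cdot\|$ is the Euclidean norm.

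## 2 Related Work

On the empirical side, Gu et al. (2023), Baptista et al. (2025) and Ye et al. (2025) examine regularization as a remedy for memorization. Theory has concentrated on shallow or linearized models. Zeno et al. (2025) analyze minimum-norm two-layer denoisers on orthogonal and simplex data. Urfin et al. (2026) show that a tuned ridge penalty removes harmful overfitting in random feature models, and Latourelle-Vigeant et al. (2026) treat the lazy regime. Buchanan et al. (2025) locate a transition in the number of components of a mixture denoiser. Depth is not a variable in these analyses.

In supervised learning, Bubeck et al. (2020) use Hermite polynomials to fit $n$ scalar labels with a two-layer network of total weight about $\sqrt n$. Neyshabur et al. (2015) and Golowich et al. (2018) bound the complexity of deep networks by products of Frobenius norms, and we use their peeling argument. Our storage scheme is a dense associative memory (Krotov and Hopfield, 2016) written in random features, an idea also used by Hoover et al. (2024).

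The closest works are Timor et al. (2023) and Jacot (2023). They show that weight decay favors low rank at large depth, because a large gain can be spread cheaply over many narrow layers. We borrow this mechanism. Jacot also bounds from below the cost of exactly rank-one interpolants, and suggests that the true rank is recovered at intermediate depths. In our setting the network must return a $d$-dimensional sample under fresh noise, over a continuum of noise levels. Our lower bound covers all networks and matches the construction, which lets us locate the critical depth and prove both recovery and failure.

## 3 Diffusion Model and Weight Cost

**Data and scores.** As in the synthetic experiments of Ye et al. (2025), let
$$P_{\rm data}=\frac1K\sum_{c=1}^K \mathsf N(\mu_c,I_d),\qquad \|\mu_c\|\le B\sqrt d .$$
We do not require the means to be separated. The dataset $\mathcal D=\{x_1,\dots,x_n\}$ consists of $n=\lceil d^\kappa\rceil$ independent samples. The parameters $\kappa>1$, $K$, $B$ and $0<t_0<T$ are fixed.

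Put $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. Let $P_t$ and $\hat P_t$ be the laws of $\alpha_tX_0+\sigma_tZ$, where $Z\sim\mathsf N(0,I_d)$ and $X_0$ is drawn from $P_{\rm data}$ or uniformly from $\mathcal D$, respectively. Their scores are the ground-truth score $s^*$ and the empirical score $\hat s$. The training loss is
$$\hat{\mathcal L}(s)=\int_{t_0}^T\frac1n\sum_{i=1}^n\mathbb E_Z\big\|s(\alpha_tx_i+\sigma_tZ,t)+Z/\sigma_t\big\|^2\,dt .$$

Like Ye et al., we measure approximation of both scores under $\hat P_t$. We normalize per coordinate:
$$\|s\|_{\mathcal D}^2=\frac1d\int_{t_0}^T\mathbb E_{X\sim\hat P_t}\|s(X,t)\|^2\,dt .$$
Then $\hat{\mathcal L}(s)-\hat{\mathcal L}(\hat s)=d\,\|s-\hat s\|_{\mathcal D}^2$. The integrated loss gap satisfies
$$\|\hat s-s^*\|_{\mathcal D}^2\to G:=\int_{t_0}^T\frac{\alpha_t^2}{\sigma_t^2}\,dt>0$$
in probability (Appendix B), so this norm distinguishes the two scores.

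**Networks.** A network of depth $L\ge2$ is
$$f_\theta(x,t)=A_L\,\mathrm{ReLU}\big(\cdots\mathrm{ReLU}(A_1(x,t)+b_1)\cdots\big)+b_L,$$
with arbitrary finite widths. Define
$$R(\theta)=\sum_{l}\|A_l\|_{\rm F}^2+\beta\sum_l\|b_l\|^2,\qquad \Pi(\theta)=\prod_l\|A_l\|_{\rm F}\le\big(R(\theta)/L\big)^{L/2}.$$
All results hold for both $\beta=0$ and $\beta=1$, so it does not matter whether biases are penalized.

The network defines the score $s_\theta=\gamma_tf_\theta-\eta_tx$ in one of two ways:

- *Score prediction:* $(\gamma_t,\eta_t)=(1,0)$, as in Ye et al.
- *Data prediction:* $(\gamma_t,\eta_t)=(\alpha_t/\sigma_t^2,\,1/\sigma_t^2)$, so that $f_\theta$ estimates the clean sample.

**Definition 3.1.** The *weight cost* of a score $s$ is
$$\mathrm{Cost}_\epsilon(s)=\inf\{R(\theta):\|s_\theta-s\|_{\mathcal D}\le\epsilon\}.$$
For $\lambda>0$, a *minimizer* is any $\theta$ at which $\hat{\mathcal L}(s_\theta)+\lambda R(\theta)$ is within $\min\{\lambda,1\}$ of its infimum.

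The slack guarantees existence, and exact minimizers are included.

## 4 Norm Separation: Depth Makes the Empirical Score Cheap

We first compute what each score costs.

**Theorem 4.1 (Weight cost).** There is $\epsilon_0>0$ such that, for every fixed $L\ge2$ and $\epsilon\in(0,\epsilon_0]$, the following hold w.h.p., with constants depending on $\epsilon$.

| | $\mathrm{Cost}_\epsilon(s^*)$ | $\mathrm{Cost}_\epsilon(\hat s)$ |
|---|---|---|
| Score prediction | $\Theta(d)$ | $\Theta(d)+(nd)^{1/L+o(1)}$ |
| Data prediction | $\Theta(d)$ | $(nd)^{1/L+o(1)}$ |

For data prediction, the upper bound for $\hat s$ is attained with $\hat{\mathcal L}(s_\theta)\le d^{-\omega(1)}$. Moreover, for data prediction at depth $L=\lceil\log d\rceil$,
$$\mathrm{Cost}_\epsilon(\hat s)=O(\log^5d)\qquad\text{and}\qquad \mathrm{Cost}_\epsilon(s^*)=\Omega(d).$$

Appendices A and B contain the proof. The construction identifies a noisy training point from only $\log^4d$ coordinates and amplifies them through narrow layers. One wide layer then returns the sample. Giving each sample its own neuron would cost about $(n^2d)^{1/L}$. Reaching the optimal exponent requires spreading every sample over all the neurons.

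**The separation can vanish or reverse.** Write $(nd)^{1/L}\asymp d^{1+\nu}$, where
$$\nu=\frac{\kappa+1}{L}-1 .$$
If $\kappa>L-1$, the empirical score is more expensive by a factor $d^{\nu+o(1)}$. If $\kappa<L-1$, the two costs have the same order under score prediction. Under data prediction, memorizing is then polynomially cheaper than being correct.

The lower bounds come from two statements. The first limits how far a network can move from $s^*$ toward $\hat s$.

**Proposition 4.2.** W.h.p., uniformly over all networks of depth $L$,
$$\big|\langle s_\theta-s^*,\hat s-s^*\rangle_{\mathcal D}\big|\le\frac{\Pi(\theta)\log d}{\sqrt{nd}}+o(1)\big(1+\|s_\theta-s^*\|_{\mathcal D}\big).$$

The second limits the number of distinguishable outputs.

**Lemma 4.3.** For every $\theta$, $t$ and $\delta\in(0,1)$, the image under $f_\theta(\cdot,t)$ of a ball of radius $r$ is covered by $\exp(CR(\theta)/\delta^2)$ balls of radius $\delta^Lr$. Here $C$ is an absolute constant.

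**Weight decay charges for diversity.** The true denoiser has exponentially many distinguishable outputs, so it costs $\Omega(d)$ at every depth. The empirical denoiser needs only $n$ outputs. A budget large enough for the ground truth already allows $\Pi\asymp d^{L/2}$, and memorization needs $\Pi\approx\sqrt{nd}$. These quantities meet at $n=d^{L-1}$.

## 5 Training Separation: Weight Decay Fails Beyond a Critical Depth

A comparison of two costs does not determine what training selects, since a minimizer may resemble neither score. The next theorem shows that the threshold nevertheless carries over.

**Theorem 5.1 (Critical depth).** Fix $L\ge2$ and either parameterization. The following hold w.h.p.

(a) If $\lambda=d^{-\tau}$ with $\tau>\max\{\nu,0\}$, every minimizer satisfies $\|s_\theta-\hat s\|_{\mathcal D}=o(1)$.

(b) If $\kappa>L-1$ and $\lambda=d^{-\tau}$ with $0<\tau<\nu$, every minimizer satisfies $\|s_\theta-s^*\|_{\mathcal D}=o(1)$.

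(c) If $\kappa<L-1$, there is a constant $\delta>0$ such that $\|s_\theta-s^*\|_{\mathcal D}\ge\delta$ for all $\lambda>0$ and all minimizers.

The proof is in Appendix C.

**Each layer narrows the useful range of penalties.** Up to subpolynomial factors, that range is $d/(nd)^{1/L}\ll\lambda\ll1$. It closes at depth $1+\log n/\log d$. Part (c) holds for all $\lambda$ simultaneously, so choosing the penalty from the data does not help.

We next evaluate minimizers away from the training set.

**Theorem 5.2 (Fresh data).** Fix $L\ge2$. W.h.p. every minimizer has the following properties.

(a) If $\kappa>L$ and $\lambda=d^{-\tau}$ with $0<\tau<\kappa/L-1$, then in either parameterization
$$\int_{t_0}^T\mathbb E_{X\sim P_t}\min\Big\{1,\frac{\|s_\theta(X,t)-s^*(X,t)\|}{\sqrt d}\Big\}\,dt=o(1).$$

(b) Suppose that $\kappa<L-1$, that the network predicts data, and that $\lambda\ge d^{-A}$ for a fixed $A$. Given the dataset, take any $t$ and any random pair $(X,Y)$ with $X\sim P_{\rm data}$ and $\|Y\|\le\sqrt d\log d$. Then, with probability $1-o(1)$,
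$$\|f_\theta(Y,t)-X\|^2\ge(1-o(1))\,d .$$

This is also proved in Appendix C.

**Changing the sampler does not repair the model.** Part (b) covers every sampler that ends with a denoising step on an input of ordinary size. Its Wasserstein distance from $P_{\rm data}$ is at least $(1-o(1))\sqrt d$. A sampler that outputs only the $K$ cluster means already achieves $\sqrt d$.

Finally, we consider generation from pure noise. Run the backward SDE with score $s_\theta$, starting from $\mathsf N(0,I_d)$ at time $T$ and stopping at time $t_0$. Following Yoon et al. (2023), an output is *memorized* if its distance to the nearest training point is at most one third of its distance to the second nearest.

**Theorem 5.3 (Copying).** Use data prediction with $T=2\log d$ and a sufficiently small fixed $t_0$. There is a constant $C$, independent of $L$, with the following property. If $L=L(d)\ge6$ and
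$$\lambda\,L\,d^{C/L}\log^7d\to0,$$
then w.h.p. the output law of every minimizer is within $o(1)$ of $\hat P_{t_0}$ in total variation, and its output is memorized with probability $1-o(1)$.

The proof is in Appendix D. The hypothesis covers any $\lambda=d^{-\tau}$ with $\tau>0$ at a large enough constant depth. It also covers $\lambda=\log^{-9}d$ at depth $\lceil\log d\rceil$.

## 6 Conclusions and Limitations

In the norm that weight decay penalizes, the ground-truth score costs $d$ and the training set costs about $(nd)^{1/L}$. Weight decay can select the ground truth above $n=d^{L-1}$ and cannot below it.

These are asymptotic statements about global minimizers, for fully connected networks of unrestricted width and Gaussian mixture data. They do not show that gradient descent finds these minimizers, and they do not cover normalization or attention. The threshold is sharp under $\hat P_t$. On fresh data we prove success for $\kappa>L$ and, for data prediction, failure for $\kappa<L-1$. The interval between them remains open.

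## Appendix A. Proof of the Upper Bounds in Theorem 4.1

Write $x_i=\mu_{c_i}+\xi_i$. Suppressing the index $t$, set
$$X_i=\alpha x_i+\sigma Z_i,\qquad y_i=\alpha\xi_i+\sigma Z_i,\qquad g_i=\sigma\xi_i-\alpha Z_i ,$$
with independent noises $Z_i$. For fixed $t$, the vectors $y_i,g_i$ are independent standard Gaussians, independent of the labels $c_i$. We extend $\|\cdot\|_{\mathcal D}$ to functions of $(i,Z_i,t)$, such as $X$, $y$ and $g$.

Let $M$ be the orthogonal projection onto the span of the means. We have $s^*(x,t)=-x+\alpha\,\mathbb E[\mu_c\mid X_t=x]$. The estimator $MX_t$ of $\alpha\mu_c$ has mean squared error at most $K$, and the posterior mean does no worse. By Markov's inequality, w.h.p.
$$\|s^*+y\|_{\mathcal D}=o(1),\qquad \|s^*+(I-M)X\|_{\mathcal D}=o(1).\tag{1}$$

The proof has three steps. We convert shallow networks to deep ones, represent linear maps, and store the dataset.

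### A.1 Step 1. Building blocks

A *shallow map of variation $V$* is a finite sum
$$\phi(z)=\sum_ja_j\,\mathrm{ReLU}\langle w_j,(z,1)\rangle,\qquad \sum_j\|a_j\|\|w_j\|\le V .$$
It obeys $\|\phi(z)\|\le V\|(z,1)\|$. All networks we construct have biases only in the first layer. Their costs therefore add when they are run in parallel and summed.

**Lemma A.1.** Let $U\in\mathbb R^{k\times d}$ have operator norm at most 1, and let $\phi$ have variation $V$. For every $L\ge2$, the map $(x,t)\mapsto\phi(Ux,t)$ is a depth-$L$ network with $R\le2L(k+2)V^{2/L}$.

*Proof.* Normalize so that $\|a_j\|=\|w_j\|$. For $L=2$ this gives $R\le2V$.

For $L\ge3$, put $\zeta=(Ux,t,1)$. The first layer computes $\mathrm{ReLU}(\zeta,-\zeta)$, and the next $L-3$ layers are identities. The last two layers compute $\phi$, with squared norms at most $2V$ and $V$. The product of the squared layer norms, including the first bias, is at most $(2k+4)^LV^2$.

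By homogeneity, multiplying the layers by positive scalars with product one leaves the function unchanged. Choose these scalars to equalize the layer norms. ∎

The next lemma is the Fourier argument of Barron (1993) and Breiman (1993).

**Lemma A.2.** A smooth function $H$ on a fixed rectangle in $\mathbb R^2$ is a uniform limit of shallow maps of variation $C\|H\|_{C^5}$.

*Proof.* Extend $H$ to a periodic function of comparable $C^5$ norm. Its Fourier coefficients satisfy $\sum_\omega|\hat H_\omega|(1+\|\omega\|^2)\le C\|H\|_{C^5}$. Each Fourier term is a function $\psi$ of a single coordinate $z\in[-D,D]$ along a unit direction, and
$$\psi(z)=\psi(-D)+\psi'(-D)(z+D)_++\int_{-D}^D\psi''(u)(z-u)_+\,du .$$
Truncate the series and replace the integrals by Riemann sums. ∎

### A.2 Step 2. Linear maps cost $O(d)$

**Lemma A.3.** Let $a_1,a_2$ be smooth on $[t_0,T]$ and let $\epsilon>0$. Some depth-$L$ network with $R\le C_\epsilon d$ is w.h.p. within $\epsilon$ of $a_1(t)(I-M)x+a_2(t)Mx$ in $\|\cdot\|_{\mathcal D}$.

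*Proof.* Let $a\in\{a_1,a_2\}$ and $D\ge1$. Lemma A.2 gives a map $\phi_0$ of variation $C$ within $D^{-2}$ of $a(t)z$ on $[-1,1]\times[t_0,T]$. The map $D\phi_0(z/D,t)$ has variation $CD$. Its error is at most $1/D$ for $|z|\le D$ and at most $C|z|$ otherwise. Hence its mean squared error is $O(D^{-2})$ whenever $\mathbb Ez^4=O(1)$.

Choose an orthonormal eigenbasis $v_j$ of $M$. Put $\varrho_j=\sqrt d$ for the at most $K$ directions in its range, and $\varrho_j=1$ otherwise. The variables $z_j=\langle v_j,x\rangle/\varrho_j$ have bounded fourth moments under $P_t$. Apply the scalar map to each $z_j$, multiply by $\varrho_jv_j$, and sum.

Lemma A.1 with $k=1$ bounds the total cost by $C_Dd$. The squared $\|\cdot\|_{\mathcal D}$ error is an average of $n$ independent terms with mean $O(D^{-2})$ and bounded variance. Take $D$ large. ∎

### A.3 Step 3. Storing the dataset

**Proposition A.4.** Let $k=\lceil\log^4d\rceil$ and let $b$ be smooth on $[t_0,T]$. W.h.p. there are $U\in\mathbb R^{k\times d}$ of operator norm at most 1 and a shallow map $\phi$ of variation $d^{o(1)}\sqrt{nd}$ such that
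$$\mathbb E_{Z_i}\|\phi(UX_i,t)-b(t)x_i\|^2\le d^{-\omega(1)}\qquad\text{for all } i \text{ and all } t\in[t_0,T].$$

*Proof.* **Addresses.** Let $\sqrt k\,U$ have fixed orthonormal rows that are orthogonal to all the means. Then the vectors $u_j=Ux_j$ are independent $\mathsf N(0,I_k/k)$. Put $e_j=u_j/\|u_j\|$ and $\rho=1/\log d$. Since $k\rho^2\ge\log^2d$, Gaussian tails and a union bound give, w.h.p.,
$$\big|\|u_j\|-1\big|\le\rho,\qquad|\langle e_i,e_j\rangle|\le\rho\quad(i\ne j),\qquad\|x_j\|\le C\sqrt d .$$

Fix such a dataset and an index $i$. Outside an event of probability $d^{-\omega(1)}$, the noise satisfies $|\|UZ_i\|-1|\le\rho$ and $|\langle e_j,UZ_i\rangle|\le\rho$ for all $j$. Then $v=UX_i$ has $\|v\|^2=1+O(\rho)$, and
$$z_j(v,t):=\alpha_t^{-1}\langle e_j,v\rangle\exp\Big(\frac{1-\|v\|^2}{2}\Big)=\mathbf 1\{j=i\}+O(\rho).\tag{2}$$

**Amplification.** Let $p=\lceil\log d/\sqrt{\log\log d}\,\rceil$. For any constant $C$, we have $C^p=d^{o(1)}$ and $(C\rho)^p=d^{-\omega(1)}$. Consider the classical majority polynomial
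$$Q(z)=\sum_{l=p}^{2p-1}\binom{2p-1}{l}z^l(1-z)^{2p-1-l}=\sum_{m=p}^{2p-1}q_mz^m .$$
It satisfies $Q(z)+Q(1-z)=1$ and $\sum_m|q_m|\le9^p$. Also $|Q(z)|\le(8|z|)^p$ for $|z|\le1$. Whenever (2) holds, the function
$$F(v,t)=b(t)\sum_jx_j\,Q(z_j(v,t))$$
is therefore within $Cn\sqrt d\,(C\rho)^p=d^{-\omega(1)}$ of $b(t)x_i$.

**Variation.** Let $w\sim\mathsf N(0,I_k)$, and let $\mathrm{He}_m$ be the monic Hermite polynomial. Applying Gaussian integration by parts $m$ times gives
$$\mathbb E\big[\mathrm{He}_m(\langle w,e_j\rangle)\cos(\sqrt m\langle w,v\rangle-m\pi/2)\big]=m^{m/2}\langle e_j,v\rangle^m\exp(-m\|v\|^2/2).$$
Consequently,
$$F(v,t)=\sum_mq_m\,\mathbb E\big[a_m(w)\,H_{m,w}(\langle w/\|w\|,v\rangle,t)\big],$$
where
$$a_m(w)=m^{-m/2}\sum_jx_j\mathrm{He}_m(\langle w,e_j\rangle),$$
$$H_{m,w}(z,t)=b(t)\exp\big(m(1+t)/2\big)\cos(\sqrt m\|w\|z-m\pi/2).$$

Only degrees $m\ge p$ occur, so Hermite orthogonality gives
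$$\mathbb E\|a_m(w)\|^2=\frac{m!}{m^m}\sum_{j,l}\langle x_j,x_l\rangle\langle e_j,e_l\rangle^m\le Cd\,(n+n^2\rho^p)\le Cnd .$$
On $[-2,2]\times[t_0,T]$ we have $\|H_{m,w}\|_{C^5}\le C^m(1+\|w\|)^5$. By Cauchy–Schwarz,
$$\sum_m|q_m|\,\mathbb E\big[\|a_m(w)\|\,\|H_{m,w}\|_{C^5}\big]\le C^pk^{5/2}\sqrt{nd}=d^{o(1)}\sqrt{nd}.$$

Replace the expectation over $w$ by a large finite average. By the uniform law of large numbers, this approximates $F$ arbitrarily well on $\{\|v\|\le2\}\times[t_0,T]$ while at most doubling the last bound. Applying Lemma A.2 to each $H_{m,w}$ produces $\phi$.

On the exceptional noise event, use $\|\phi(v,t)\|\le V\|(v,t,1)\|$ and Cauchy–Schwarz. Since $V$ is polynomial in $d$, that event contributes $d^{-\omega(1)}$. ∎

**Completing the upper bounds.** By (1), Lemma A.3 represents $s^*$. Take $(a_1,a_2)=(-1,0)$ for score prediction and $(\alpha,1/\alpha)$ for data prediction.

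For $\hat s$ it suffices to make the loss small, since $d\|s_\theta-\hat s\|_{\mathcal D}^2\le\hat{\mathcal L}(s_\theta)$.

- *Data prediction.* Here $s_\theta+Z_i/\sigma=\gamma(f_\theta-x_i)$. Proposition A.4 with $b=1$ and Lemma A.1 give loss $d^{-\omega(1)}$ at cost $2L(k+2)(d^{o(1)}nd)^{1/L}$. This holds for every $L$, and the cost is $O(\log^5d)$ when $L=\lceil\log d\rceil$.
- *Score prediction.* Here $-Z_i/\sigma=(\alpha x_i-X_i)/\sigma^2$. Use $b=\alpha/\sigma^2$, and add the network of Lemma A.3 for $-x/\sigma^2$. ∎

## Appendix B. Proof of Proposition 4.2, Lemma 4.3 and the Lower Bounds

For a bounded set $S\subset\mathbb R^m$, let $\mathsf w(S)=\mathbb E\sup_{v\in S}|\langle\chi,v\rangle|$, with $\chi$ standard Gaussian. We use three standard inequalities (Vershynin, 2018, Chapters 7 and 8).

- *Sudakov–Fernique:* if one centered Gaussian process has smaller $L^2$ increments than another, it has smaller expected supremum.
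- *Sudakov:* $S$ is covered by $\exp(C\mathsf w(S)^2/\delta^2)$ balls of radius $\delta$.
- *Chevet:* for a standard Gaussian $d\times m$ matrix $\Gamma$, $\ \mathbb E\sup_{v\in S}\|\Gamma v\|\le C\big(\mathsf w(S)+\sqrt d\sup_{v\in S}\|v\|\big)$.

Appendix A shows that $\hat{\mathcal L}(\hat s)\le d^{-\omega(1)}$, so $\|\hat s+Z/\sigma\|_{\mathcal D}=o(1)$. Define
$$r=y-Z/\sigma=(\alpha/\sigma)g,\qquad q=s^*+\eta X,$$
and note that $s_\theta-s^*=\gamma f_\theta-q$. By (1), the independence of $g_i$ from $(c_i,y_i)$, and Chebyshev's inequality, w.h.p.
$$\|\hat s-s^*-r\|_{\mathcal D}=o(1),\quad\|r\|_{\mathcal D}^2=G+o(1),\quad\|q\|_{\mathcal D}\le C,\quad\langle q,r\rangle_{\mathcal D}=o(1).\tag{3}$$

### B.1 A complexity bound for vector outputs

**Lemma B.1.** Let $m\le n$, and let $y_i,g_i$ for $i\le m$ be independent standard Gaussian vectors in $\mathbb R^d$. Then
$$\mathbb E\sup_h\Big|\sum_{i\le m}\langle g_i,h(y_i)\rangle\Big|\le C\sqrt{nd},$$
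where $h:\mathbb R^d\to\mathbb R^d$ ranges over depth-$L$ networks with $h(0)=0$ and $\Pi\le1$, with arbitrary biases.

*Proof.* Condition on the $y_i$, and identify scalar functions with their vectors of values. Let $D=\max_i\|y_i\|$, and let $S$ be the operator norm of the matrix $(y_1,\dots,y_m)$.

Let $\mathcal U_l$ be the set of scalar depth-$l$ networks with $u(0)=0$ and $\Pi\le1$. Put
$$\mathcal V_l=\{\mathrm{ReLU}(u+b)-\mathrm{ReLU}(b):u\in\mathcal U_l,\ b\in\mathbb R\}.$$
By Cauchy–Schwarz,
$$\sum_j\|\mathrm{col}_j(A_{l+1})\|\,\|\mathrm{row}_j(A_l)\|\le\|A_{l+1}\|_{\rm F}\|A_l\|_{\rm F}.$$
Hence any depth-$(l+1)$ network with $\Pi\le1$ that vanishes at zero has the form $\sum_ja_jv_j$, with $v_j\in\mathcal V_l$ and $\sum_j\|a_j\|\le1$. In particular, $\mathsf w(\mathcal U_{l+1})\le\mathsf w(\mathcal V_l)$.

Since $|\mathrm{ReLU}(u+b)-\mathrm{ReLU}(b)|\le|u|$, induction shows that every element of $\mathcal U_l\cup\mathcal V_l$ has Euclidean norm at most $S$ and entries bounded by $D$. We may therefore restrict to $|b|\le D$ in the definition of $\mathcal V_l$.

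Compare the Gaussian process on $\mathcal V_l$ with $\sqrt2\langle\chi,u\rangle+\sqrt{8m}\,b\chi_0$, where $\chi_0$ is an independent standard Gaussian. Sudakov–Fernique and $0\in\mathcal V_l$ give
$$\mathsf w(\mathcal V_l)\le C\big(\mathsf w(\mathcal U_l)+D\sqrt m\big).$$
Since $\mathsf w(\mathcal U_1)\le D\sqrt m$, we obtain $\mathsf w(\mathcal V_{L-1})\le C^LD\sqrt m$.

The supremum in the lemma is at most $\sup_{v\in\mathcal V_{L-1}}\|\sum_ig_iv(y_i)\|$. Chevet's inequality bounds its conditional mean by $C(D\sqrt m+S\sqrt d)$. Finally, $\mathbb ED\le C\sqrt d$ and $\mathbb ES\le\sqrt m+\sqrt d\le2\sqrt n$. ∎

### B.2 Proof of Proposition 4.2

By (3), it suffices to bound $\langle\gamma f_\theta,r\rangle_{\mathcal D}$. Condition on the labels. W.h.p. each component contains $n_c\ge n/(2K)$ samples. Decompose
$$f_\theta(\alpha\mu_c+y,t)=m_{c,t}+h_{c,t}(y),\qquad h_{c,t}(0)=0 .$$

Each $h_{c,t}$ is a network whose product of norms is at most $\Pi=\Pi(\theta)$. Apply Lemma B.1 for each $(c,t)$, using Jensen's inequality to move the noise expectation outside the supremum. Then integrate over $t$ and apply Markov's inequality. W.h.p. the terms $h_{c,t}$ contribute at most $\Pi\log d/(2\sqrt{nd})$, simultaneously for all $\theta$.

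It remains to treat the constants $m_{c,t}$. Let $A_1'$ be $A_1$ without its time column. Then $\|h_{c,t}(y)\|\le\|A_1'y\|\prod_{l\ge2}\|A_l\|_{\rm F}$. Since $n_c\gg d$, the matrices $n_c^{-1}\sum_{i:c_i=c}\xi_i\xi_i^\top$ have bounded operator norm w.h.p. So the average of $\mathbb E_Z\|h_{c,t}(y_i)\|^2$ over component $c$ is at most $C\Pi^2$. The triangle inequality gives
$$\int_{t_0}^T\|m_{c,t}\|^2dt\le C\Pi^2+Cd\,\big(1+\|s_\theta-s^*\|_{\mathcal D}^2\big).\tag{4}$$

We have $\mathbb E_Zg_i=\sigma\xi_i$, and $\|\sum_{i:c_i=c}\xi_i\|\le C\sqrt{nd}$ w.h.p. The constants therefore contribute at most
$$C\Pi/\sqrt{nd}+Cn^{-1/2}\big(1+\|s_\theta-s^*\|_{\mathcal D}\big).\qquad∎$$

### B.3 Proof of Lemma 4.3

The image of the unit ball under a matrix $A$ has $\mathsf w\le\|A\|_{\rm F}$. By Sudakov's inequality, the $l$th affine layer maps any ball of radius $\varrho$ into $\exp(C\|A_l\|_{\rm F}^2/\delta^2)$ balls of radius $\delta\varrho$. ReLU maps each ball into a ball of the same radius. Iterate over the $L$ layers. ∎

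### B.4 Completing the lower bounds

Take $\epsilon_0\le\sqrt G/4$. If $\|s_\theta-\hat s\|_{\mathcal D}\le\epsilon_0$, the inner product in Proposition 4.2 is at least $G/2$, and $\|s_\theta-s^*\|_{\mathcal D}$ is bounded. Hence $\Pi\ge c\sqrt{nd}/\log d$, and
$$R\ge L\Pi^{2/L}\ge(nd)^{1/L-o(1)}.$$

For the three $\Omega(d)$ bounds, the required output equals $a(t)Z_i+v_{i,t}$ up to $o(1)$ in $\|\cdot\|_{\mathcal D}$, where $v_{i,t}$ does not depend on the noise. The coefficient $a$ is:

- $-\sigma$ for $s^*$ under score prediction;
- $\alpha\sigma$ for $s^*$ under data prediction;
- $-1/\sigma$ for $\hat s$ under score prediction.

In each case $|a|\ge c$. If the approximation error is at most $\epsilon_0$, then for some $(i,t)$, with probability at least $1/2$,
$$\|Z_i\|\le2\sqrt d\qquad\text{and}\qquad\|f_\theta(X_i,t)-aZ_i-v_{i,t}\|\le C\epsilon_0\sqrt d .$$

By Lemma 4.3 with $\delta=\epsilon_0$, on this event $Z_i$ lies in a fixed union of $\exp(CR/\epsilon_0^2)$ balls of radius $C\epsilon_0\sqrt d$. Each ball has Gaussian measure at most $(C'\epsilon_0)^d\le e^{-d}$ when $\epsilon_0$ is small. Thus $R\ge cd$. Neither $c$ nor $\epsilon_0$ depends on $L$. ∎

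## Appendix C. Proof of Theorems 5.1 and 5.2

Every minimizer $\theta$ and competitor $\theta'$ satisfy
$$\|s_\theta-\hat s\|_{\mathcal D}^2+\frac{\lambda R(\theta)}d\le\|s_{\theta'}-\hat s\|_{\mathcal D}^2+\frac{\lambda R(\theta')+\min\{\lambda,1\}}d.\tag{5}$$

### C.1 Proof of Theorem 5.1

**(a)** Let $\theta'$ approximate $\hat s$ as in Theorem 4.1. The right side of (5) is at most $\epsilon^2+o(1)$, and $\epsilon$ is arbitrary.

**(b)** Let $\theta'$ approximate $s^*$. Since $\lambda\to0$ and $\epsilon$ is arbitrary, (5) gives
$$\|s_\theta-\hat s\|_{\mathcal D}^2\le G+o(1),\qquad R(\theta)\le Cd^{1+\tau}.\tag{6}$$
As $\tau<\nu$, we have $\Pi(\theta)\le d^{-c}\sqrt{nd}$. By Proposition 4.2, the cross term in
$$\|s_\theta-\hat s\|_{\mathcal D}^2=\|s_\theta-s^*\|_{\mathcal D}^2-2\langle s_\theta-s^*,\hat s-s^*\rangle_{\mathcal D}+G+o(1)$$
is $o(1)$. Comparing with (6) proves the claim.

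**(c)** Suppose a minimizer satisfies $\|s_\theta-s^*\|_{\mathcal D}\le\delta\le\epsilon_0$. Theorem 4.1 gives $R(\theta)\ge cd$.

First, $\lambda$ cannot be small. Since $\nu<0$, some $\theta'$ has $\|s_{\theta'}-\hat s\|_{\mathcal D}\le\sqrt G/4$ and $R(\theta')\le Cd$. On the other hand, $\|s_\theta-\hat s\|_{\mathcal D}\ge3\sqrt G/4-o(1)$. So (5) forces $\lambda\ge\lambda_0$, for a constant $\lambda_0>0$ independent of $\delta$.

Second, such a penalty makes it profitable to shrink the network. Put $\varrho=(1-\delta)^{1/L}$ and replace $(A_l,b_l)$ by $(\varrho A_l,\varrho^lb_l)$. This multiplies $f_\theta$ by $1-\delta$, and multiplies $R$ by at most $1-2\delta/L$. The penalty term in (5) falls by at least $c'\delta$.

Let $u=\gamma f_\theta=q+(s_\theta-s^*)$. By (3), the loss term changes by
$$-2\delta\langle u,s_\theta-\hat s\rangle_{\mathcal D}+\delta^2\|u\|_{\mathcal D}^2\le C\delta^2+o(1).$$
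For small fixed $\delta$ this contradicts (5). None of the events used depends on $\lambda$. ∎

### C.2 Proof of Theorem 5.2

**(a)** Since $\kappa/L-1<\nu$, Theorem 5.1(b) and (6) apply. For a small constant $c_0>0$, both $\Pi(\theta)$ and $\sqrt d$ are at most $\Pi_0:=d^{-c_0}\sqrt n$. By (4), $\|m_{c,t}\|\le\Pi_0\log d$ outside a set of times of measure $o(1)$.

For fixed $(c,t)$, consider the functions
$$\ell(y)=\min\Big\{1,\ d^{-1/2}\big\|\gamma_t(m+h(y))-q(\alpha\mu_c+y,t)\big\|\Big\},$$
where $\|m\|\le\Pi_0\log d$, $h(0)=0$, and $h$ has product of norms at most $\Pi_0$. Let $\Delta_{c,t}$ be the supremum, over this class, of the absolute difference between $\mathbb E_{y\sim\mathsf N(0,I)}\ell(y)$ and $n_c^{-1}\sum_{i:c_i=c}\mathbb E_Z\ell(y_i)$.

The value $\ell(y)$ is $C/\sqrt d$-Lipschitz in the vector $m+h(y)$. Conditionally on labels with $n_c\ge n/(2K)$, Jensen's inequality, Gaussian symmetrization, Sudakov–Fernique and Lemma B.1 give
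$$\mathbb E\Delta_{c,t}\le\frac C{\sqrt n}+\frac{C}{n\sqrt d}\,\mathbb E\sup_{m,h}\sum_{i:c_i=c}\langle g_i,m+h(y_i)\rangle\le\frac{C\Pi_0\log d}{\sqrt n}=o(1).$$
So $\sum_c\int\Delta_{c,t}\,dt=o(1)$ w.h.p. The integrated empirical averages are at most $C\|s_\theta-s^*\|_{\mathcal D}=o(1)$. The exceptional times contribute $o(1)$ because $\ell\le1$.

**(b)** Compare with the network of loss $d^{-\omega(1)}$ in Theorem 4.1. Since $\lambda\ge d^{-A}$ and $\nu<0$, (5) gives $R(\theta)\le d^{1+\nu+o(1)}\le d^{1-c}$.

Apply Lemma 4.3 with $\delta=\log^{-2}d$. All possible values of $f_\theta(Y,t)$ lie in $e^{o(d)}$ balls of radius $o(\sqrt d)$. For fixed $\epsilon>0$, any ball of radius $(1-\epsilon)\sqrt d$ has $P_{\rm data}$-measure at most $e^{-c_\epsilon d}$, by Anderson's inequality and the lower tail of $\chi^2_d$. A union bound finishes the proof. ∎

## Appendix D. Proof of Theorem 5.3

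The empirical denoiser is $\hat f=\sum_jw_jx_j$, where $w$ is the softmax of the logits
$$\ell_j=\frac{\alpha\langle x_j,x\rangle-\alpha^2\|x_j\|^2/2}{\sigma^2}.$$
We construct a network whose total excess loss is $o(1)$, without dividing by $d$. Constants in this appendix do not depend on $L$.

Put $\bar x_j=(I-M)x_j$. W.h.p., for all $i\ne j$,
$$\|x_j\|\le C\sqrt d,\quad\|\bar x_j\|^2\le2d,\quad\|x_i-x_j\|^2\ge d,\quad|\langle\bar x_i,\bar x_j\rangle|\le C\sqrt{d\log d}.$$

**Step 1. Computing the posterior.** On $\{\|x\|\le d\}\times[t_0,T]$, three hidden layers of Frobenius norm $d^{O(1)}$ compute a vector $\tilde w$ with $\|\tilde w-w\|_1\le d^{-2}$:

1. The first approximates the logits, by Lemma A.2 after rescaling $(\langle x_j,x\rangle,t)$ to a fixed square.
2. The second approximates $\min\{e^{\ell_l-\ell_j},nd^3\}$ for all pairs $(j,l)$.
3. The third approximates $u\mapsto1/\max\{u,1\}$ at the sum of these values over $l$.

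The truncation changes each $w_j$ by at most $1/(nd^3)$. The two univariate maps have polynomial Lipschitz constants and are evaluated on intervals of polynomial length. Piecewise linear interpolation therefore reaches any inverse-polynomial accuracy with polynomial weights. A neuron carrying the constant 1 supplies all biases after the first layer.

**Step 2. Passing it through narrow layers.** Let $\rho=\log^{-3}d$. Choose unit vectors $e_1,\dots,e_n$ in dimension $O(\log^7d)$ with $|\langle e_i,e_j\rangle|\le\rho$ for $i\ne j$. Random vectors have this property.

The fourth hidden layer carries the positive and negative parts of $z=\sum_j\tilde w_je_j$ and of the at most $K$ coordinates of $\sum_j\tilde w_jMx_j$, together with the constant 1. It is followed by $L-6$ identity layers.

Let $\psi$ equal 0 below $3\rho$, equal 1 above $1-3\rho$, and be linear in between. The last two layers output
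$$f=\sum_j\tilde w_jMx_j+\sum_jw_j'\bar x_j,\qquad w'_j=\psi(\langle e_j,z\rangle).$$
Six layers have norm $d^{O(1)}$, and the others have squared norm $O(\log^7d)$. Equalizing them as in Lemma A.1 gives
$$R\le CL\,d^{C/L}\log^7d .$$

**Step 3. Bounding the excess loss.** We have $|\langle e_j,z\rangle-w_j|\le2\rho$. Thus $|w'_j-w_j|\le5\rho$. Moreover, $w_j'=0$ if $w_j\le\rho$, and $w_j'=1$ if $w_j\ge1-\rho$. It follows that $\|w'-w\|_1\le5$ and $\|w'-w\|^2\le25\rho$. Hence, for $\|x\|\le d$,
$$\|f-\hat f\|^2\le C\rho d+C\sqrt{d\log d}\le Cd/\log^3d .\tag{7}$$

The excess loss equals $\int\alpha^2\sigma^{-4}\,\mathbb E_{\hat P_t}\|f-\hat f\|^2\,dt$. Inputs with $\|x\|>d$ contribute $o(1)$, because they have exponentially small probability and $\|f\|\le d^{O(1)}(1+\|x\|)$.

The times with $\alpha^2\le d^{-1}\log^2d$ have total weight at most $2d^{-1}\log^2d$. By (7), they contribute $O(1/\log d)$.

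At the remaining times, consider the input $X_i$. The variable $\log(w_i/w_j)$ is Gaussian with mean
$$m=\frac{\alpha^2\|x_i-x_j\|^2}{2\sigma^2}\ge\frac{\log^2d}{2}$$
and variance $2m$. So $w_i\ge1-d^{-\omega(1)}$, except with probability $d^{-\omega(1)}$. In that case $w'$ is exactly the $i$th coordinate vector, and $\|f-\hat f\|^2\le Cd^{-3}$. The total excess loss is therefore $o(1)$.

**Step 4. Sampling.** Comparison with this network shows that every minimizer has excess loss $o(1)$. Let $Q_\theta$ be its output law. The score $s_\theta$ is Lipschitz, so the Girsanov bound (see Chen et al., 2023) gives
$$\mathrm{KL}(\hat P_{t_0}\|Q_\theta)\le\mathrm{KL}\big(\hat P_T\|\mathsf N(0,I_d)\big)+\tfrac12\big(\hat{\mathcal L}(s_\theta)-\hat{\mathcal L}(\hat s)\big).$$
By convexity, the first term is at most $Cde^{-T}=C/d$. Pinsker's inequality yields the total variation claim.

Finally, for small $t_0$, a draw $\alpha_{t_0}x_i+\sigma_{t_0}Z$ is within $\sqrt d/4$ of $x_i$ with probability $1-o(1)$. Every other training point is then at distance at least $3\sqrt d/4$, so the draw is memorized. ∎
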